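# Endpoint step sizes in a regularization algorithm for common solutions: an exact criterion in finite dimensions and its failure in infinite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The regularization algorithm of Tian and Jiao composes three forward-backward steps, and its convergence theorem keeps each step size uniformly below twice the corresponding inverse-strong monotonicity constant. We allow arbitrary step sizes that are bounded away from zero and do not exceed these endpoints. In a finite-dimensional space, the algorithm converges to the viscosity solution for all data if and only if, for each pair of steps, the combined distance to the endpoints dominates the regularization parameters on intervals of indices. The same criterion is exact in every Hilbert space if one of the three step sizes stays away from its endpoint. Without that restriction, the criterion is insufficient in every infinite-dimensional Hilbert space and for every admissible regularization sequence. We construct slowly varying step sizes, strictly below the endpoints, which satisfy it although the iterates do not converge even weakly.

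**MSC:** 47H05; 47H09; 47J25; 65J15

**Keywords:** regularization algorithm; forward-backward step; endpoint step size; inverse-strongly monotone mapping; strict pseudo-contraction; weak convergence; counterexample

## 1 Introduction

Throughout, $H\neq\{0\}$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. Two classes of mappings are used repeatedly.

- A mapping is a $k$-contraction if it is $k$-Lipschitz with $k<1$, and nonexpansive if it is $1$-Lipschitz.
- For $\kappa>0$, a mapping $A:C\to H$ is $\kappa$-inverse-strongly monotone ($\kappa$-ism) if $\langle x-y,Ax-Ay\rangle\ge\kappa\|Ax-Ay\|^2$ for all $x,y\in C$.

Fix $\kappa_1,\kappa_2,\kappa_3>0$, and let $A_i:C\to H$ be $\kappa_i$-ism. Three problems are to be solved together.

The first is the generalized equilibrium problem. Its solution set $\mathrm{GEP}(F,A_1)$ consists of the $x\in C$ with $F(x,y)+\langle A_1x,y-x\rangle\ge0$ for all $y\in C$. The bifunction $F$ satisfies conditions (A1)–(A4) of [1]: it vanishes on the diagonal, is monotone, is upper hemicontinuous in its first variable, and is convex and lower semicontinuous in its second. Its resolvent $T_rx$ is the point $z\in C$ with $F(z,y)+r^{-1}\langle y-z,z-x\rangle\ge0$ for all $y\in C$.

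The second is the common fixed point problem for nonexpansive mappings $S_1,S_2,\ldots:C\to C$. Given weights $0<\xi_j\le\bar\xi<1$, the $W$-mappings [2] are defined by
$$U_{n,n+1}=I,\qquad U_{n,j}=\xi_jS_jU_{n,j+1}+(1-\xi_j)I,\qquad W_n=U_{n,1}.$$

The third is to find a common zero of $A_2+M_2$ and $A_3+M_3$, where $M_2,M_3$ are maximal monotone with domains in $C$.

Assume that
$$\Omega=\mathrm{GEP}(F,A_1)\cap(A_2+M_2)^{-1}0\cap(A_3+M_3)^{-1}0\cap\bigcap_{j\ge1}\operatorname{Fix}(S_j)\neq\emptyset .$$
Let $f:C\to C$ be a $k$-contraction, and let $q$ be the unique point with $q=P_\Omega f(q)$. Starting from $x_1\in C$, the algorithm of Tian and Jiao [1] is
$$
\begin{cases}
z_n^1=T_{r_n^1}(I-r_n^1A_1)x_n,\\
z_n^i=(I+r_n^iM_i)^{-1}(I-r_n^iA_i)z_n^{i-1},\quad i=2,3,\\
x_{n+1}=\alpha_nf(z_n^2)+\beta_nW_nz_n^3+\gamma_nx_n .
\end{cases}\tag{1.1}
$$
We call $C,F,A_i,M_i,S_j,f,x_1$, subject to the assumptions above, the *data*. As in [1], the coefficients satisfy

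**(C1)** $\alpha_n,\beta_n,\gamma_n\in(0,1)$, $\alpha_n+\beta_n+\gamma_n=1$, $\alpha_n\to0$, $\sum_n\alpha_n=\infty$, and $0<\liminf\gamma_n\le\limsup\gamma_n<1$.

Theorem 3.1 of [1] gives $x_n\to q$ when each $\{r_n^i\}$ stays in a compact subinterval of $(0,2\kappa_i)$ and $r_{n+1}^i-r_n^i\to0$. In the proof of Theorem 4.6 there, which concerns two strict pseudo-contractions, the step sizes obtained are only shown to satisfy $r_n^i\le2\kappa_i$. This raises the question of how closely, and how often, the three step sizes may approach their endpoints.

Define the *defects* $e_n^i$ by $r_n^i=2\kappa_i(1-e_n^i)$. We assume only

**(C2)** $0\le e_n^i\le\bar e<1$ for all $n$ and $i$.

An *interval* will mean a finite set $\Lambda$ of consecutive positive integers, and its *mass* is $\alpha(\Lambda)=\sum_{n\in\Lambda}\alpha_n$. A nonnegative sequence $\{a_n\}$ *dominates* $\{\alpha_n\}$ if, for every sequence of intervals $\Lambda_j$,
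$$\min\Lambda_j\to\infty\ \text{ and }\ \sup_j\sum_{n\in\Lambda_j}a_n<\infty\quad\Longrightarrow\quad\alpha(\Lambda_j)\to0 .$$
This holds if $a_n/\alpha_n\to\infty$, but it also permits $a_n=0$ for most $n$. Our criterion is the pair condition

**(P)** for all $i\ne j$, the sequence $\{e_n^i+e_n^j\}$ dominates $\{\alpha_n\}$.

We prove that (P) is always necessary for convergence to $q$ for all data. It is sufficient if $H$ is finite-dimensional, or if one step size stays away from its endpoint. When all three may approach their endpoints, (P) is insufficient in every infinite-dimensional space.

Earlier work supplies the following background. The viscosity term is due to Moudafi [3], and Suzuki [4] showed that relaxation removes the need for regularity assumptions on $\{\alpha_n\}$. A fixed point of a composition is usually identified as a common fixed point through strong nonexpansiveness [5], or this identification is assumed [6]. Strong nonexpansiveness can be lost at the endpoints. Ratio conditions between two vanishing parameters, like case (c) of Theorem 3.1 below, are familiar from hierarchical fixed point problems [7]. Vanishing resolvent parameters are studied in [8], and relaxed forward-backward steps beyond the endpoint in [9].

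Our sufficiency proof adapts a first-activation argument from the theory of unrestricted products [10, 11]. The counterexample borrows the idea of moving a vector through infinitely many directions with little loss of norm from Genel and Lindenstrauss [12], Hundal [13], and Kopecká and Paszkiewicz [14]. Those examples converge weakly and have no regularization term. Here weak convergence has to fail in the presence of such a term.

Section 2 collects the lemmas. Section 3 proves the criterion and constructs the counterexample. Section 4 gives consequences, including one for strict pseudo-contractions, and Section 5 concludes.

## 2 Preliminaries

Weak convergence is denoted by $\rightharpoonup$. The first lemma lets us treat the three steps alike.

**Lemma 2.1** [15] *There is a maximal monotone operator $M_1$ with domain in $C$ such that $T_r=(I+rM_1)^{-1}$ for all $r>0$. Consequently $\mathrm{GEP}(F,A_1)=(A_1+M_1)^{-1}0$.*

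For $0\le e<1$ and $r=2\kappa_i(1-e)$, put $G_i^e=(I+rM_i)^{-1}(I-rA_i)$. Write $R_i=G_i^0$ for the endpoint mapping. For every $e$ we have $\operatorname{Fix}(G_i^e)=(A_i+M_i)^{-1}0$.

**Lemma 2.2** (cf. [15, 16]) *For $x,y\in C$,*
$$\|G_i^ex-G_i^ey\|^2\le\|x-y\|^2-e\|(I-G_i^e)x-(I-G_i^e)y\|^2,\tag{2.1}$$
$$\|G_i^ex-R_ix\|\le e\|x-R_ix\|,\qquad(1-e)\|x-R_ix\|\le\|x-G_i^ex\|.\tag{2.2}$$

*Proof* Let $a$ and $b$ be the differences between the displacements of the two points in the forward and backward steps, respectively. These steps decrease the squared distance by at least $\frac e{1-e}\|a\|^2$ and $\|b\|^2$. The sum of these numbers is at least $e\|a+b\|^2$, which gives (2.1).

For fixed $x$, let $J_r$ be the resolvent of $M_i+A_ix$, so that $G_i^ex=J_rx$. The resolvent inequality $\|J_sx-J_rx\|\le s^{-1}|s-r|\,\|x-J_sx\|$ (see [15]), with $s=2\kappa_i$, gives the first part of (2.2). The second follows by the triangle inequality. □

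**Lemma 2.3** [2, 17] *Each $W_n$ is nonexpansive and fixes every point of $\bigcap_j\operatorname{Fix}(S_j)$. The mappings $W_n$ converge uniformly on bounded sets to a nonexpansive mapping $W$ with $\operatorname{Fix}(W)=\bigcap_j\operatorname{Fix}(S_j)$.*

**Lemma 2.4** (Demiclosedness [18]) *If $S:C\to C$ is nonexpansive, $u_n\rightharpoonup u$ and $u_n-Su_n\to0$, then $Su=u$.*

The last lemma is the geometric basis of the counterexample. Let $E=L^2(\mathbb R)\oplus\ell^2$, and let $b_1,b_2,b_3$ be the standard basis of $\mathbb R^3$. A tilde over a vector denotes deletion of its $\mathbb R^3$-component. An integer $m\ge0$ has *type* 1 if $m\equiv0,1\pmod4$, and type 2 otherwise.

**Lemma 2.5** *There is a sequence $\{y_m\}_{m\ge0}$ in $E\oplus\mathbb R^3$, with edges $\Delta_m=y_{m+1}-y_m$, such that:*

1. *$\|y_0\|=1$ and $y_m\rightharpoonup0$;*
2. *if $m$ has type $i$, the $\mathbb R^3$-component of $y_m$ is a positive multiple of $b_i$;*
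3. *$\langle y_0,y_j\rangle>0$ and $\langle y_0,\tilde y_j\rangle>0$ for all $j$;*
4. *$\langle\Delta_m,y_j\rangle>0$ and $\langle\Delta_m,\tilde y_j\rangle>0$ whenever $j\ge m$, or $m$ is odd, or $j$ and $m$ have the same type.*

*Proof* Let $\phi_t\in L^2(\mathbb R)$ be the normalization of $s\mapsto\exp(-2(s-t)^2)$. Then $\langle\phi_t,\phi_{t'}\rangle=\exp(-(t-t')^2)$. For $N\ge1$ put
$$t_N=\sum_{i<N}\frac1i,\qquad V_N=\exp\Big(2\sum_{i<N}\frac1{i^2}\Big)\phi_{t_N},\qquad V_N'=\frac{V_N}{N^2},\qquad V_N''=V_{N+1}-V_N-V_N'.$$
Then $V_N\rightharpoonup0$. For $L\ge N$ we have $\langle V_{N+1},V_L\rangle\ge\exp(N^{-2})\langle V_N,V_L\rangle$. Hence
$$\langle V_N',V_L\rangle>0\ \text{ for all }L,\qquad\langle V_N'',V_L\rangle>0\ \text{ for }L\ge N.\tag{2.3}$$

Let $\{s_N\}$ be the standard basis of $\ell^2$, and put $g_N=s_1+\dots+s_{N-1}$. We build the sequence in consecutive stages. Stage $N$ has $4B$ points, where the integer $B=B_N$ is still to be chosen. Their $L^2$-components start at $V_N$ and advance alternately by $V_N''/(2B)$ and $V_N'/(2B)$, so that the next stage starts at $V_{N+1}$. Their components in $\ell^2\oplus\mathbb R^3$ run cyclically through
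$$
\begin{aligned}
\omega_N^0&=B^{-2/3}Ns_N+B^{-2}b_1,&\omega_N^1&=B^{-2/3}(Ns_N+g_N)+B^{-2}b_1,\\
\omega_N^2&=B^{-2/3}(-Ns_N+g_N)+B^{-2}b_2,&\omega_N^3&=-B^{-2/3}Ns_N+B^{-2}b_2 .
\end{aligned}
$$
This gives property 2. As $B\to\infty$, the points of stage $N$ approach the segment $[V_N,V_{N+1}]$ uniformly.

Assign $\Delta_m$ to the stage of $y_m$. We choose $B_N$ inductively so that the inequalities in property 4 hold among the stages up to $N$, with $\omega_{N+1}^0$ provisionally replaced by $0$ in the last edge. There are four cases. In each, the constants are independent of $B=B_N$, and the argument applies equally to $\tilde y_j$.

*Earlier edge, earlier point.* Only the last edge of stage $N-1$ changes, and it changes by $\omega_N^0\to0$. The finitely many strict inequalities persist for large $B$.

*Earlier edge, new point.* By (2.3), the inner product with the edge has a positive minimum on $[V_N,V_{N+1}]$. It is therefore positive at all new points for large $B$.

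*New edge, new point.* For large $B$, the $L^2$-components contribute at least $c/B$ with $c>0$, by (2.3). The other components contribute $O(B^{-4/3})$.

*New edge, point of stage $L<N$.* The $L^2$-component of the point is $V_L$ plus a nonnegative combination of $V_L'$ and $V_L''$. Its inner product with $V_N'$ is thus positive. If $m$ is odd, the $\ell^2$-component of $\Delta_m$ is a multiple of $s_N$, so $\langle\Delta_m,y_j\rangle\ge c/B-O(B^{-2})$. If $m$ is even, then
$$\langle\Delta_m,y_j\rangle=\pm B^{-2/3}\langle g_N,y_j\rangle+O(B^{-1}),$$
with the plus sign for type 1 and the minus sign for type 2. The inner products of $g_N$ with $\omega_L^0,\dots,\omega_L^3$ are $B_L^{-2/3}$ times $L,\ 2L-1,\ -1,\ -L$. So the leading term is positive when the types agree.

Thus every sufficiently large $B_N$ works. We also take it so large that the new points lie within $1/N$ of $[V_N,V_{N+1}]$ and satisfy property 3. The latter is possible because $\langle V_1,\cdot\rangle>0$ on that segment. Then $y_m\rightharpoonup0$, and a rescaling gives $\|y_0\|=1$. □

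## 3 Main results

**Theorem 3.1** *Assume* (C1) *and* (C2).

(I) *If $x_n\to q$ for all data on $H$, then* (P) *holds.*

(II) *Conversely,* (P) *implies that $x_n\to q$ for all data on $H$, in each of the following cases:*

- (a) *$H$ is finite-dimensional;*
- (b) *$\liminf_ne_n^{i_0}>0$ for some $i_0\in\{1,2,3\}$;*
- (c) *$e_n^i/\alpha_n\to\infty$ for at least two values of $i$. In this case* (P) *holds automatically.*

*Proof* Step 1 proves (I), and Steps 2–6 prove (II).

*Step 1. Condition (P) is necessary.*

Fix $i\ne j$ and a unit vector $u$. Take $C=H$, $F=0$, $M_2=M_3=0$, every $S_l=I$, and $f\equiv u$. Let $A_i=I/\kappa_i$ and $A_j=I/\kappa_j$, and let the third mapping be zero. Then $q=0$ and
$$x_{n+1}=\alpha_nu+\big(\beta_n(1-2e_n^i)(1-2e_n^j)+\gamma_n\big)x_n .$$
Hence $\|x_{n+1}-x_n-\alpha_nu\|\le(\alpha_n+2e_n^i+2e_n^j)\|x_n\|$. Summing over an interval $\Lambda$ gives
$$\alpha(\Lambda)\le\Big(2+\alpha(\Lambda)+2\sum_{n\in\Lambda}(e_n^i+e_n^j)\Big)\sup_{n\ge\min\Lambda}\|x_n\|.$$
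If $x_n\to0$, it follows that $\{e_n^i+e_n^j\}$ dominates $\{\alpha_n\}$.

*Step 2. Basic estimates.*

Now let the data be arbitrary. Put $z_n^0=x_n$, $z_n^4=W_nz_n^3$, $d_n^i=\|z_n^{i-1}-z_n^i\|$, and
$$D_n=\sum_{i=1}^3e_n^i(d_n^i)^2+\|z_n^3-z_n^4\|^2+\|x_n-z_n^4\|^2 .$$
For $p\in\Omega$ we have $\|z_n^i-p\|\le\|x_n-p\|$. Thus
$$\|x_{n+1}-p\|\le(1-(1-k)\alpha_n)\|x_n-p\|+\alpha_n\|f(p)-p\|,$$
and $\{x_n\}$ is bounded. The inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$, with $b=\alpha_n(f(q)-q)$, gives
$$\|x_{n+1}-q\|^2\le(1-(1-k)\alpha_n)\|x_n-q\|^2+2\alpha_n\langle f(q)-q,x_{n+1}-q\rangle.\tag{3.1}$$

Let $X$ be the closed convex hull of $\{q,x_1,x_2,\dots\}$. It is bounded, separable and weakly closed. Below, $c$ and $K$ denote positive constants independent of $n$ and of the points chosen in $X$.

Since $W_n=\xi_1S_1U_{n,2}+(1-\xi_1)I$, we have
$$\|z_n^4-p\|^2\le\|z_n^3-p\|^2-\frac{1-\xi_1}{\xi_1}\|z_n^3-z_n^4\|^2.$$
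Also,
$$\|x_{n+1}-p\|^2\le\alpha_n\|f(z_n^2)-p\|^2+\beta_n\|z_n^4-p\|^2+\gamma_n\|x_n-p\|^2-\beta_n\gamma_n\|x_n-z_n^4\|^2 .$$
Together with (2.1) and (C1), these give
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-cD_n+K\alpha_n,\qquad p\in\Omega\cap X.\tag{3.2}$$

Choose a dense sequence $\{p_l\}$ in $\Omega\cap X$, and put
$$\Phi_n=D_n+\sum_{l\ge1}2^{-l}\big|\,\|x_{n+1}-p_l\|^2-\|x_n-p_l\|^2\big| .$$
By (3.2), each increase of $\|x_n-p_l\|^2$ is at most $K\alpha_n$. Telescoping therefore yields
$$\sum_{n\in\Lambda}\Phi_n\le K(1+\alpha(\Lambda))\quad\text{for every interval }\Lambda.\tag{3.3}$$

*Step 3. Two small displacements identify a solution.*

From (2.2) and the definition of $D_n$, for $i=1,2,3$,
$$\|z_n^{i-1}-R_iz_n^{i-1}\|\le Kd_n^i,\qquad\|z_n^i-R_iz_n^{i-1}\|+\|x_n-z_n^3\|+\|x_n-W_nx_n\|\le K\sqrt{D_n}.\tag{3.4}$$
Suppose that, along some indices tending to infinity, $D_n\to0$ and two of $d_n^1,d_n^2,d_n^3$ tend to zero. Since $z_n^3-z_n^0\to0$, so does the third. Then $x_n-R_ix_n\to0$ for every $i$, and $x_n-Wx_n\to0$. By Lemma 2.4, every weak cluster point along these indices belongs to $\Omega$.

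*Step 4. Assume (a) or (b). Let $\Lambda_j$ be intervals with first elements $n_j\to\infty$ such that*
$$\sum_{n\in\Lambda_j}(\alpha_n+\Phi_n)\to0,\qquad\sum_{n\in\Lambda_j}(e_n^i+e_n^{i'})\ge1\quad\text{for all }i\ne i'.$$
*We show that $x_{n_j}\rightharpoonup\bar x$ implies $\bar x\in\Omega$.*

Put $\hat R_i=R_i$, except that in case (b) we put $\hat R_{i_0}=(I+R_{i_0})/2$. In that case $d_n^{i_0}\le K\sqrt{D_n}$ for large $n$. So in both cases $z_{n_j}^i-\hat R_iz_{n_j}^{i-1}\to0$, and Lemma 2.4 gives
$$\bar x=\hat R_3\hat R_2\hat R_1\bar x=W\bar x .$$
Put $\bar z^0=\bar x$ and $\bar z^i=\hat R_i\bar z^{i-1}$. The distances $\|\bar z^i-q\|$ do not increase with $i$, and $\bar z^3=\bar z^0$, so they are all equal. In case (b), strict convexity then forces $R_{i_0}\bar z^{i_0-1}=\bar z^{i_0-1}$. Thus $\bar z^i=R_i\bar z^{i-1}$ for all $i$ in both cases.

Let $\mathcal S=\{i:\bar z^i\ne\bar z^{i-1}\}$. If $\mathcal S$ is empty, then $\bar x\in\Omega$. Otherwise $\mathcal S$ has at least two elements, and $i_0\notin\mathcal S$ in case (b). Put $\varepsilon_n=\sum_{i\in\mathcal S}e_n^i$. By (2.2),
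$$\|G_i^{e_n^i}\bar z^{i-1}-\bar z^i\|\le e_n^i\|\bar z^{i-1}-\bar z^i\|,$$
and the right side vanishes for $i\notin\mathcal S$. Since $W_n\bar x=\bar x$, it follows that
$$\|x_{n+1}-\bar x\|\le\|x_n-\bar x\|+K(\varepsilon_n+\alpha_n).\tag{3.5}$$

Fix $\theta\in(0,1)$. Let $\Lambda_j'$ be the shortest initial part of $\Lambda_j$ on which $\sum\varepsilon_n\ge\theta$. The sum of $e_n^i(d_n^i)^2$ over $n\in\Lambda_j'$ and $i\in\mathcal S$ tends to zero. After passing to a subsequence, there are therefore $i\in\mathcal S$ and $l_j\in\Lambda_j'$ with $d_{l_j}^i\to0$. By (3.5) and the minimality of $\Lambda_j'$,
$$\|x_{l_j}-\bar x\|\le\|x_{n_j}-\bar x\|+K\theta+o(1).\tag{3.6}$$

In case (a), $x_{n_j}\to\bar x$ in norm. Then (3.4) and (3.6) give $\|z_{l_j}^s-\bar z^s\|\le K\theta+o(1)$ for $s=0,\dots,3$. Hence $\|\bar z^{i-1}-\bar z^i\|\le2K\theta$ for some $i\in\mathcal S$. This is impossible for small $\theta$.

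In case (b), both $d_{l_j}^i$ and $d_{l_j}^{i_0}$ tend to zero. By Step 3 we may assume that $x_{l_j}\rightharpoonup p\in\Omega\cap X$. The definition of $\Phi_n$ and the density of $\{p_l\}$ give $\|x_{l_j}-p\|^2-\|x_{n_j}-p\|^2\to0$. Expanding about the two weak limits, we obtain
$$\|x_{l_j}-\bar x\|^2-\|x_{n_j}-\bar x\|^2\to2\|p-\bar x\|^2 .$$
By (3.6), $\operatorname{dist}(\bar x,\Omega)^2\le K\theta$. Letting $\theta\to0$ gives $\bar x\in\Omega$.

*Step 5. Fix $\eta>0$, and let $\mathcal B=\{n:\langle f(q)-q,x_{n+1}-q\rangle>\eta\}$. We show that*
$$\alpha(\Lambda\cap\mathcal B)\to0\quad\text{as }\min\Lambda\to\infty,\text{ uniformly over intervals with }\alpha(\Lambda)\le2.\tag{3.7}$$

Since $q=P_\Omega f(q)$, no weak cluster point of $\{x_{n+1}\}_{n\in\mathcal B}$ lies in $\Omega$.

Assume (a) or (b). By (P) and (C1), each series $\sum_n(e_n^i+e_n^{i'})$ diverges. Divide $\mathbb N$ into consecutive blocks, each as short as possible subject to all three pair sums being at least $1$. On each block some pair sum is at most $3$. By (P), the masses of the blocks tend to zero.

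There is $\eta'>0$ such that, for every sufficiently late block meeting $\mathcal B$, the sum of $\Phi_n$ over that block and the next is at least $\eta'$. Indeed, otherwise we could apply Step 4 to intervals running from some $n+1$, with $n\in\mathcal B$, to the end of the block following that of $n$. This would give a weak cluster point in $\Omega$.

By (3.3), the number of blocks meeting $\Lambda\cap\mathcal B$ is therefore bounded for late intervals with $\alpha(\Lambda)\le2$. This proves (3.7).

Assume (c), and let $\mu_n$ be the smaller of the two defects named there. If $D_n/\mu_n\to0$ along a subsequence of $\mathcal B$, then Step 3 applies and $x_{n+1}-x_n\to0$ along that subsequence. This again gives a weak cluster point in $\Omega$. Hence there is $\eta'>0$ with $D_n\ge\eta'\mu_n$ for all large $n\in\mathcal B$. Now (3.7) follows from (3.3) and $\alpha_n/\mu_n\to0$.

*Step 6. We conclude that $x_n\to q$.*

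Put $a_n=\max\{\|x_n-q\|^2-2\eta/(1-k),0\}$. By (3.1),
$$a_{n+1}\le(1-(1-k)\alpha_n)a_n+K\alpha_n\mathbf 1_{\mathcal B}(n).$$
Divide $\mathbb N$ into intervals with masses in $[1,2]$. By (3.7), passage through one such interval multiplies $a_n$ by at most $\exp(-(1-k))$ and adds $o(1)$. Within the interval, $a_n$ increases by at most $o(1)$. Thus $a_n\to0$. Since $\eta$ is arbitrary, $x_n\to q$. □

The next theorem shows that part (II) becomes false if the restrictions (a)–(c) are omitted.

**Theorem 3.2** *Let $H$ be infinite-dimensional. Let the constants $\kappa_i$, the weights $\xi_j$, and coefficients satisfying* (C1) *be given. Then there are data and step sizes with the following properties.*

1. *$C=H$, $F=0$, $M_2=M_3=0$, and $f$ is constant. Each $\kappa_iA_i$ is an orthogonal projection of rank two. The mapping $S_1$ is firmly nonexpansive, $S_j=I$ for $j\ge2$, and $0\in\Omega$.*
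2. *For each $i$, $\kappa_i/2\le r_n^i<2\kappa_i$ and $r_{n+1}^i-r_n^i\to0$.*
3. *The sequence $\{\min_ie_n^i\}$ dominates $\{\alpha_n\}$. In particular,* (P) *holds.*
4. *For every $x_1$, the sequence* (1.1) *has a subsequence converging to $q$ and a weak cluster point outside $\Omega$. Hence it does not converge weakly.*

*Proof* The iterates will collect almost all the regularization mass near points whose weak limit is $y_0\notin\Omega$. Between these visits they follow the path of Lemma 2.5 until their $\mathbb R^3$-component is negligible. There, all three defects can be made large without a significant loss of norm.

Identify $E\oplus\mathbb R^3$ with a subspace of $H$ of infinite codimension. In its orthogonal complement choose an orthonormal family $\{v_l,v_l',w_{l,m}:l\ge1,\ m\ge0\}$, whose members we call *auxiliary vectors*.

*Step 1. The linear mappings and four modes.*

Let $\kappa_iA_i$ be the orthogonal projection onto $\operatorname{span}\{b_j:j\ne i\}$. For a defect vector $e=(e^1,e^2,e^3)$, the composition of the three steps is a linear mapping $Q_e$. It multiplies $b_j$ by $\prod_{i\ne j}(1-2e^i)$ and fixes the orthogonal complement of $\mathbb R^3$. We use the following modes.

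| Mode | Defect vector $e$ | Vector $\ell$ |
|---|---|---|
| 0 | $(0,0,0)$ | $0$ |
| 1 | $(\frac12,0,0)$ | $b_2+b_3$ |
| 2 | $(0,\frac12,0)$ | $b_1+b_3$ |
| 3 | $(\frac12,\frac12,\frac12)$ | $b_1+b_2+b_3$ |

Call a vector *compatible* with a mode if it is orthogonal to every $b_j$ occurring in $\ell$. In each mode $Q_e\ell=0$, and $Q_{te}$ fixes all compatible vectors for $0\le t\le1$.

*Step 2. A sequence of circular arcs.*

With $\{y_m\}$ from Lemma 2.5, put
$$\Gamma=4\sup_m\|y_m\|,\qquad\varrho=1+\Gamma^2,\qquad u=\varrho y_0,\qquad f\equiv u,\qquad\tau_l=\frac1{\Gamma^2l}.$$
Define
$$p_l=y_0+\Gamma v_l,\qquad p_l'=(1-\tau_l)p_l+\tau_lu=c_ly_0+(1-\tau_l)\Gamma v_l,\qquad c_l=1+\frac1l .$$
Here $\|p_l\|^2=\varrho$ and $u-p_l\perp p_l$, so $\|p_l'\|=\sqrt\varrho+O(\tau_l^2)$. Also $\|p_l'\|\le\varrho$. In the rest of the proof, $K$ and the implied constants depend only on $\Gamma$.

*Excursion $l$* leads from $p_l'$ to $p_{l+1}$. It has a depth $m_l\ge1$, specified below. By Lemma 2.5(4), $\|y_m\|$ is strictly increasing. Define $a_0,\dots,a_{m_l}\ge0$ by
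$$a_m^2=c_l^2(\|y_{m+1}\|^2-\|y_m\|^2)\quad(m<m_l),\qquad\sum_{m=0}^{m_l}a_m^2=(1-\tau_l)^2\Gamma^2 .$$
This is possible because $c_l\|y_{m_l}\|\le\Gamma/2\le(1-\tau_l)\Gamma$. The points
$$X_m=c_ly_m+\sum_{j=m}^{m_l}a_jw_{l,j},\qquad0\le m\le m_l,$$
all have norm $\|p_l'\|$. The excursion consists of the following $m_l+3$ arcs, in the order listed.

| Arc | From | To | Direction of $\zeta$ | Direction of $\zeta'$ | Mode |
|---|---|---|---|---|---|
| first | $p_l'$ | $X_0$ | $v_l$ | $\sum_ja_jw_{l,j}$ | 1 |
| edge $m$, $0\le m<m_l$ | $X_m$ | $X_{m+1}$ | $w_{l,m}$ | $\Delta_m$ | 0 for odd $m$; the type of $m$ for even $m$ |
| exit | $\tilde X_{m_l}$ | $\lVert\tilde X_{m_l}\rVert v_l'$ | $\tilde X_{m_l}$ | $v_l'$ | 3 |
| return | $\sqrt\varrho\,v_l'$ | $p_{l+1}$ | $v_l'$ | $p_{l+1}$ | 0 |

Let $\zeta,\zeta'$ be the unit vectors in the listed directions. Each arc has the form
$$x(\theta)=o+r(\cos\theta\,\zeta+\sin\theta\,\zeta'),\qquad\theta_0\le\theta\le\pi/2,$$
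where $o,\zeta,\zeta'$ are mutually orthogonal, $0<r\le\varrho$ and $0\le\theta_0<\pi/2$. For an edge arc,
$$r=c_l\langle y_{m+1},\zeta'\rangle,\qquad r\sin\theta_0=c_l\langle y_m,\zeta'\rangle>0,\qquad r\cos\theta_0=a_m .$$
For the other arcs $\theta_0=0$. In every case $o,\zeta,\zeta'$ are compatible with the mode of the arc.

Divide $[\theta_0,\pi/2]$ into equal parts of length $h\le\tau_l^2/(m_l+3)$.

We choose the depths successively so that they increase, $\|y_{m_l}-\tilde y_{m_l}\|\le\tau_l^2$, and
$$|\langle\zeta,y_j\rangle|\le rh^2/2\quad\text{for }j\ge m_{l+1},\tag{3.8}$$
where $\zeta,r,h$ belong to the exit arc of excursion $l$. These choices are possible because $y_j\rightharpoonup0$. The only gaps between consecutive arcs of excursion $l$ occur before and after its exit arc, and both have length $O(\tau_l^2)$.

*Step 3. A sequence of half-spaces.*

The *rectangle* of an arc is
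$$\{o+s\zeta+s'\zeta':0\le s\le r\cos\theta_0,\ r\sin\theta_0\le s'\le r\}.$$
The *resting segments* are the sets $[p_l,p_l']+\tau_l^2b_3$, $l\ge1$.

Fix an arc of excursion $l$ and a subdivision point $\theta>\theta_0$. Put $\nu=\cos\theta\,\zeta'-\sin\theta\,\zeta$, and let $\ell$ be the vector of the mode of the arc. Let $\mathcal X$ be the union of the rectangles of all *later* arcs and of *all* resting segments. We claim that, for sufficiently large $L$, the half-space
$$\{x:\langle\nu+L\ell,x\rangle\ge-rh^2\}\tag{3.9}$$
contains $\mathcal X$.

Each $x\in\mathcal X$ is the sum of a *path part* and a nonnegative combination of $b_3$ and auxiliary vectors. In the exit rectangle of excursion $l'$, the path part is $c\tilde y_{m_{l'}}$ with $0\le c\le2$. Elsewhere it is a nonnegative combination of the $y_j$ with total coefficient at most $2$. In particular $\langle\ell,x\rangle\ge0$. We check the four kinds of arcs.

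*First arc.* We have $\langle\zeta',x\rangle\ge0$ on $\mathcal X$. The vector $v_l$ occurs in $\mathcal X$ only on the $l$th resting segment. There $\langle\ell,x\rangle=\tau_l^2$, so a large $L$ suffices.

*Edge arc $m$.* The vector $w_{l,m}$ does not occur in $\mathcal X$, and $\Delta_m$ is orthogonal to $b_3$ and the auxiliary vectors. So only the path part can contribute negatively. For odd $m$, Lemma 2.5(4) proves the claim. For even $m$, it gives $\langle\Delta_m,\tilde y_{m_{l'}}\rangle>0$ for $l'\ge l$. It also gives $\langle\Delta_m,y_j\rangle>0$, except possibly when $j<m$ and $j$ has the other type. For these finitely many $j$ we have $\langle\ell,y_j\rangle>0$, so a large $L$ suffices.

*Exit arc.* We have $\langle\zeta',x\rangle\ge0$ on $\mathcal X$, and $w_{l,m_l}$ does not occur in $\mathcal X$. Moreover $\langle\zeta,\tilde y_j\rangle=\langle\zeta,y_j\rangle$. By (3.8), the terms of the path part with index at least $m_{l+1}$ contribute at least $-rh^2$ in total. These include the path parts of all later exit rectangles. The finitely many remaining $y_j$ satisfy $\langle\ell,y_j\rangle>0$, so a large $L$ suffices.

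*Return arc.* The vector $v_l'$ does not occur in $\mathcal X$, and $\langle p_{l+1},x\rangle\ge0$ on $\mathcal X$ by Lemma 2.5(3).

This proves the claim. The half-space (3.9) also contains $0$, and it contains every point
$$o+s(\cos\theta'\,\zeta+\sin\theta'\,\zeta'),\qquad s\ge0,\quad\theta\le\theta'\le\pi/2.\tag{3.10}$$

List the half-spaces as $C_1,C_2,\dots$, following the order of the arcs and, within an arc, the order of the angles. Define
$$S_1=I+\sum_{j\ge1}\sigma_j(P_{C_j}-I),$$
where the weights, chosen in Step 4, satisfy $0<\sigma_1\le1/2$ and $0<\sigma_{j+1}\le\sigma_j/2$. This is a convex combination of $I$ and projections, so it is firmly nonexpansive. It fixes $0$ and every point of every resting segment.

With $S_j=I$ for $j\ge2$, we have $W_n=W=I+\xi_1(S_1-I)$. The algorithm becomes
$$x_{n+1}=\Psi_n(x_n),\qquad\Psi_n(x)=\alpha_nu+\beta_nWQ_{e_n}x+\gamma_nx .$$
The mapping $\Psi_n$ is $(1-\alpha_n)$-Lipschitz and preserves the ball $\|x\|\le\varrho$.

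*Step 4. The algorithm can follow an excursion.*

Put $W^{(j)}=I+\xi_1\sum_{i\le j}\sigma_i(P_{C_i}-I)$. We compare $\Psi_n$ with
$$\Psi_n^{(j)}(x)=(1-\beta_n)x+\beta_nW^{(j)}Q_{e_n}x .$$
These mappings preserve the same ball, and on it
$$\|\Psi_n(x)-\Psi_n^{(j)}(x)\|\le2\varrho(\alpha_n+\sigma_{j+1}).\tag{3.11}$$

Let $C_j$ be the half-space (3.9), belonging to excursion $l$. Put $x^-=x(\theta-h)$ and $x^+=x(\theta)$. The segment $\{x^-+s\nu:0\le s\le r\sin h\}$ ends at $o+\cos h\,(x^+-o)$. It lies in the rectangle of the arc, and its points have angles in $[\theta-h,\theta]$. By Step 3 and (3.10), this segment and $x^+$ lie in $C_1,\dots,C_{j-1}$.

Iterate the mappings $\Psi_n^{(j)}$ from $x^-$ in the mode of the arc. Put
$$s^*=r\sin h-rh^2>0,\qquad\omega=\frac{\xi_1\sigma_j}{\|\nu+L\ell\|^2}\in(0,1).$$
Since $Q_e(x^-+s\nu+s'\ell)=x^-+s\nu$, only the projection onto $C_j$ acts. By induction, the iterates have the form $x^-+s\nu+s'\ell$ with $0\le s\le s^*$, and one step is
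$$(s,s')\longmapsto\big(s+\beta_n\omega(s^*-s),\ (1-\beta_n)s'+\beta_n\omega L(s^*-s)\big).$$
Because $\inf_n\beta_n>0$, they converge to $x^-+s^*\nu$, uniformly with respect to the starting index. This limit is within $\frac32rh^2$ of $x^+$. Hence some number $k_j$ of steps brings them within $2rh^2$ of $x^+$. The number $k_j$ is independent of the starting index and of the later weights.

Choose the weights successively so small that, for each $j$ and its associated $l$ and $h$,
$$l\sigma_j\le h^2,\qquad k_j\sigma_{j+1}\le h^2 .$$
*Move $j$* is the following list of defect vectors. Pass linearly from mode 0 to the mode of the arc in $l$ steps, remain there for $k_j$ steps, and return linearly to mode 0 in $l$ steps. During the first and last parts, $\Psi_n^{(j-1)}$ fixes $x^-$ and $x^+$.

Suppose that the move occupies an interval $\Lambda$. Write $x_{\rm start}$ and $x_{\rm end}$ for the actual iterates before and after it. Nonexpansiveness and (3.11) give
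$$\|x_{\rm end}-x^+\|\le\|x_{\rm start}-x^-\|+8\varrho h^2+2\varrho\,\alpha(\Lambda).$$
An arc has at most $2/h$ moves. Concatenate all moves of excursion $l$, and let $N_l$ be their total number of steps. Summing the errors and including the two gaps, we obtain, for the interval $\Lambda$ occupied by the excursion,
$$\|x_{\rm end}-p_{l+1}\|\le\|x_{\rm start}-p_l'\|+K\tau_l^2+2\varrho\,\alpha(\Lambda).\tag{3.12}$$

*Step 5. Resting reduces the error.*

*Round $l$* consists of a rest followed by excursion $l$. During the rest we use mode 0 until the product of the factors $1-\alpha_n$ first becomes at most $1-\tau_l$. Suppose that
$$\alpha_n\le\tau_l^2/N_l\quad\text{throughout the round}.\tag{3.13}$$

During the rest, let $\hat x_n$ start at $p_l$ and satisfy $\hat x_{n+1}=(1-\alpha_n)\hat x_n+\alpha_nu$. Before each step, $\hat x_n+\tau_l^2b_3$ lies on a resting segment and is therefore fixed by $W$. Thus
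$$\|x_{n+1}-\hat x_{n+1}-\tau_l^2b_3\|\le(1-\alpha_n)\|x_n-\hat x_n-\tau_l^2b_3\|+\alpha_n\tau_l^2 .$$
At the end of the rest, $\hat x_n$ is within $2\varrho\tau_l^2$ of $p_l'$, by (3.13). Together with (3.12), this gives for the whole round
$$\|x_{\rm end}-p_{l+1}\|\le(1-\tau_l)\|x_{\rm start}-p_l\|+K\tau_l^2.\tag{3.14}$$
The mass of the round is at most $-\log(1-\tau_l)+2\tau_l^2\le3\tau_l$. Every round contains steps in mode 3.

*Step 6. Choice of the step sizes.*

Start at $x_1=0$. For $j=2,3,\dots$, do the following.

- Use mode 3 until $\|x_n-q\|\le1/j$ and all remaining $\alpha_n$ are at most $\min_{l\le j^2}\tau_l^2/N_l$. This takes finitely many steps, by Theorem 3.1(c) and (C1).
- Pass linearly to mode 0 in $j$ steps.
- Perform rounds $j,j+1,\dots,j^2$.
- Return linearly to mode 3 in $j$ steps.

By (3.14), the iterate after round $j^2$ satisfies
$$\|x_n-p_{j^2+1}\|\le2\varrho\prod_{l=j}^{j^2}(1-\tau_l)+K\tau_j\longrightarrow0 .$$
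Since $p_l\rightharpoonup y_0$, the point $y_0$ is a weak cluster point. It lies outside $\Omega$ because $A_2y_0\ne0$. Another subsequence converges to $q$.

In the $j$th group of steps, consecutive defects differ by at most $1/(2j)$. An interval in this group without a step in mode 3 has mass at most $6\tau_j+2j\tau_j^2$, which tends to zero. A bound on $\sum_{n\in\Lambda}\min_ie_n^i$ bounds the number of steps in mode 3 in $\Lambda$. Hence $\{\min_ie_n^i\}$ dominates $\{\alpha_n\}$.

Finally, increase every $e_n^i$ by $2^{-n-1}$. Then $0<e_n^i\le3/4$, and properties 2 and 3 hold. Let $\{x_n'\}$ be the resulting sequence, from any starting point. Then
$$\|x_{n+1}'-x_{n+1}\|\le(1-\alpha_n)\|x_n'-x_n\|+2^{1-n}\varrho .$$
Since $\sum\alpha_n=\infty$, we get $x_n'-x_n\to0$. This proves property 4. □

## 4 Theorems

In this section (C1) is assumed. Combining the two main results gives a characterization of finite dimension.

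**Theorem 4.1** *The following statements are equivalent.*

1. *$H$ is finite-dimensional.*
2. *For all data on $H$ and all step sizes satisfying* (C2) *and* (P), *the sequence* (1.1) *converges strongly to $q$.*
3. *For all such data and step sizes, the sequence* (1.1) *converges weakly.*

For regular step sizes, the criterion takes a simple form in every Hilbert space.

**Theorem 4.2** *Assume* (C2), *and suppose that the three limits $\lim_ne_n^i/\alpha_n$ exist in $[0,\infty]$. Then $x_n\to q$ for all data on $H$ if and only if at most one of these limits is finite.*

*Proof* If two limits are finite, the corresponding pair sums are bounded on intervals with masses in $[1,2]$. Then (P) fails and Theorem 3.1(I) applies. Otherwise Theorem 3.1(c) applies. □

For example, let $\alpha_n=cn^{-a}$ and $e_n^i=c_in^{-a_i}$, where $c,c_i\in(0,1)$, $0<a\le1$ and $a_i\ge0$. Convergence to $q$ for all data holds exactly when at least two of the $a_i$ are smaller than $a$. Among constant step sizes in $(0,2\kappa_i]$, any one may equal its endpoint, but no two may.

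We now return to the step sizes used in the proof of [1, Theorem 4.6].

**Theorem 4.3** *Fix $\rho_2,\rho_3<1$. Let $F=0$, and let $M_2=M_3$ be the normal cone operator of $C$. For $i=2,3$, let $A_i=I-Y_i$, where $Y_i:C\to H$ satisfies*
$$\|Y_ix-Y_iy\|^2\le\|x-y\|^2+\rho_i\|A_ix-A_iy\|^2\quad\text{for all }x,y\in C.$$
*Assume that*
$$\mathrm{GEP}(0,A_1)\cap\operatorname{Fix}(Y_2)\cap\operatorname{Fix}(Y_3)\cap\bigcap_j\operatorname{Fix}(S_j)\ne\emptyset .$$
*Let $\{r_n^1\}$ lie in a compact subinterval of $(0,2\kappa_1)$, and let $r_n^2=r_n^3=1-t_n$, where $\max\{\rho_2,\rho_3\}\le t_n\le\bar t<1$.*

*Then the displayed intersection equals $\Omega$. Moreover, $x_n\to q$ for all such data on $H$ if and only if $\{2t_n-\rho_2-\rho_3\}$ dominates $\{\alpha_n\}$.*

*Proof* The inequality for $Y_i$ says exactly that $A_i$ is $\kappa_i$-ism with $\kappa_i=(1-\rho_i)/2$. If $x\in(A_i+M_i)^{-1}0$ and $p\in\operatorname{Fix}(Y_i)$, then
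$$\kappa_i\|A_ix\|^2\le\langle A_ix,x-p\rangle\le0 .$$
Hence $(A_i+M_i)^{-1}0=\operatorname{Fix}(Y_i)$, which identifies $\Omega$.

For $i=2,3$ the defects are $e_n^i=(t_n-\rho_i)/(1-\rho_i)$, while $\inf_ne_n^1>0$. So (C2) holds, and (P) is equivalent to the stated condition. Sufficiency follows from Theorem 3.1(b). The example in Step 1 of the proof of Theorem 3.1, for the pair $(2,3)$, belongs to the present class and gives necessity. □

In particular, the choice $t_n\equiv\rho_2=\rho_3$ must be excluded, although the conditions imposed on $\{t_n\}$ alone in [1, Theorem 4.6] allow it. The summability of $|t_{n+1}-t_n|$ assumed there is not needed.

## 5 Conclusion

For step sizes bounded away from zero and not exceeding their endpoints, condition (P) determines exactly when algorithm (1.1) converges to $q$ for all finite-dimensional data. It remains exact in Hilbert space if one step size stays away from its endpoint, or if the three ratios $e_n^i/\alpha_n$ have limits. None of these results requires $r_{n+1}^i-r_n^i\to0$.

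In infinite dimensions, three endpoint steps allow the iterates to keep returning near a weak limit outside the solution set. This can happen for every admissible regularization sequence, with slowly varying step sizes, and even when the smallest defect dominates $\{\alpha_n\}$. A necessary and sufficient condition for three arbitrary step size sequences in infinite dimensions is not obtained here. Theorem 3.2 shows that any such condition must be strictly stronger than the finite-dimensional one.
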